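\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\codim}{codim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{The weakest constraint qualification for the Subset Mangasarian-Fromovitz Condition with application to bilevel programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Subset Mangasarian-Fromovitz Condition (subMFC) of K\"aming, Fischer and Zemkoho ensures that a feasible point of a Lipschitzian optimization problem is a Karush-Kuhn-Tucker (KKT) point. It involves the objective function and can fail at local minimizers. We determine the constraint systems for which it never does. Choose one Mangasarian-Fromovitz direction for each maximal subsystem of the active constraints that has one. Then subMFC is a necessary optimality condition for all objective functions if and only if the convex hull of every such choice meets the contingent cone of the feasible set. This constraint qualification lies strictly between quasinormality and the Abadie condition, and both gaps are large. If it holds at all feasible points, $q$ inequalities can describe a set of codimension $\binom{q}{\lfloor q/2\rfloor}-1$, but no thinner set. Under quasinormality the sharp bound is $q-1$, and under the Abadie condition there is no bound. Finally, we consider the value function reformulation of bilevel problems whose constraints are affine or have linearly independent gradients. There, subMFC is necessary for all upper-level objectives exactly if the feasible set is locally an explicit union of faces. In this case partial calmness holds for all upper-level objectives, whereas the converse is false.
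\end{abstract}

\section{Introduction}
Let $f:\R^n\to\R$ and $g:\R^n\to\R^q$ be locally Lipschitz continuous. This paper is concerned with the problem
\begin{equation}
\min_x f(x)\quad\text{s.t.}\quad x\in D\coloneqq\{x\in\R^n\mid g(x)\le 0\}. \tag{P}\label{P}
\end{equation}
To obtain KKT conditions for \eqref{P} when the usual constraint qualifications (CQs) fail, K\"aming, Fischer and Zemkoho \cite{KFZ} introduced the \emph{Subset Mangasarian-Fromovitz Condition (subMFC)}; see \cite{KM} for a version for disjunctive problems. It imposes the Mangasarian-Fromovitz CQ (MFCQ) only on the constraints that are active along some approximate KKT sequence. Since this sequence depends on $f$, subMFC is called a problem qualification. By \cite{KFZ}, it holds at a local minimizer under quasinormality, and also under the constant positive linear dependence condition (CPLD) if the subdifferentials of the active constraints are singletons. It does not follow from the local error bound condition, the cone-continuity property (CCP), the Abadie CQ (ACQ) or the Guignard CQ (GCQ).

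We ask where the dividing line is: \emph{for which constraint systems is subMFC a necessary optimality condition, whatever the objective function?} For the KKT conditions of smooth problems, the corresponding question was answered by Gould and Tolle \cite{GT}, who arrived at GCQ. For the passage from approximate to exact KKT points, the answer is CCP \cite{AMRS,M}. Neither is the answer for subMFC, and to our knowledge the question has not been studied.

Our answer is a condition that we call the \emph{colorful Abadie CQ (cACQ)}. It takes one MFCQ direction from each maximal subsystem that satisfies MFCQ, and requires that the convex hull of these directions meets the contingent cone, however they are chosen. The main results are the following.
\begin{itemize}
\item cACQ is the weakest CQ that guarantees subMFC for all locally Lipschitz continuous objective functions. A Guignard version plays the same role for smooth objective functions (Theorem~\ref{thm:main}).
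\item If at most one constraint is nonsmooth, cACQ says that an explicit cone is contained in the contingent cone. For smooth constraints it is ACQ (Theorem~\ref{thm:one}).
\item If cACQ holds at all feasible points, the codimension of $D$ is at most $\binom{q}{\lfloor q/2\rfloor}-1$. Under quasinormality it is at most $q-1$. Both bounds are attained (Theorems~\ref{thm:sperner} and~\ref{thm:quasi}). Thus, isolating a point of $\R^n$ takes $n+1$ quasinormal constraints, but only about $\log_2 n$ constraints that satisfy cACQ.
\end{itemize}
The main application in \cite{KFZ} is the lower-level value function reformulation
\begin{equation}
\min_{x,y}F(x,y)\quad\text{s.t.}\quad G(x,y)\le0,\quad \hat g(x,y)\le0,\quad \hat f(x,y)-\varphi(x)\le0 \tag{LLVFR}\label{LLVFR}
\end{equation}
of an optimistic bilevel problem, where $\varphi(x)\coloneqq\min_y\{\hat f(x,y)\mid\hat g(x,y)\le0\}$. For this problem, subMFC is called LLVFR-subMFC. It was proposed as an alternative to partial calmness \cite{YZ}, which is known to be restrictive \cite{HS,MMZ}, and for an individual $F$ it can hold when partial calmness fails \cite[Section 5.1]{KFZ}. Suppose that the active components of $(G,\hat g)$ are affine or have linearly independent gradients. Without assuming convexity or smoothness of $\hat f$, we prove:
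\begin{itemize}
\item LLVFR-subMFC is a necessary optimality condition for all $F$ if and only if the feasible set is locally described by complementary slackness, as in linear programming (Theorem~\ref{thm:bilevel}).
\item In this case, partial calmness holds for all $F$, and the converse is false (Theorem~\ref{thm:pc}). So, as a requirement on all $F$, LLVFR-subMFC is the stronger of the two conditions.
\end{itemize}

Several ingredients have a history. Subsystems that satisfy MFCQ are used to study error bounds for smooth systems in \cite{HO,KK}, and the maximal ones are used to compute Hoffman constants in \cite{PVZ}. The word colorful is borrowed from the colorful Carath\'eodory theorem \cite{B}. The proof of Theorem~\ref{thm:sperner} combines Sperner's theorem \cite{Sperner} with proximal aiming \cite[Chapter 4]{CLSW}, and its extremal example is built on the completely separating systems of Spencer \cite{Spencer}.

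Section 2 fixes the terminology. In Section 3, we introduce cACQ and prove the characterization. Section 4 compares cACQ with other CQs and contains the codimension bounds. Bilevel problems are treated in Section 5, and Section 6 concludes the paper.

\section{Preliminaries}
We write $\norm{\cdot}$ for the Euclidean norm, $B(x,r)$ for a closed ball, $d_C$ for the distance to a set $C$, and $x_+$ for the componentwise positive part. For a locally Lipschitz continuous function $\phi$, the Clarke subdifferential is denoted by $\partial\phi(x)$ and the generalized directional derivative by $\phi^\circ(x;d)=\max\{s^\top d\mid s\in\partial\phi(x)\}$. We use the basic facts from \cite[Chapter 2]{C}. In particular, $\partial\phi$ is upper semicontinuous with nonempty compact convex values, and $\phi^\circ$ is sublinear in $d$ and upper semicontinuous in $(x,d)$. If $\partial\phi(x)$ is a singleton, then $\phi$ is differentiable at $x$.

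For $\bar x\in D$, let $I(\bar x)\coloneqq\{j\mid g_j(\bar x)=0\}$. The contingent cone and the linearized cone are
\begin{align*}
T_D(\bar x)&\coloneqq\{d\mid \exists\, t_k\downarrow0,\ d^k\to d:\ \bar x+t_kd^k\in D\},\\
L_D(\bar x)&\coloneqq\{d\mid g_j^\circ(\bar x;d)\le0\ \ \forall j\in I(\bar x)\}.
\end{align*}
At a local minimizer $\bar x$ of \eqref{P}, we have $f^\circ(\bar x;d)\ge0$ for all $d\in T_D(\bar x)$. A point $\bar x\in D$ is a \emph{KKT point} if $0\in\partial f(\bar x)+\sum_{j\in I(\bar x)}u_j\partial g_j(\bar x)$ for some $u\ge0$. It satisfies
\begin{itemize}
\item \emph{ACQ} if $L_D(\bar x)\subseteq T_D(\bar x)$, and \emph{GCQ} if $L_D(\bar x)\subseteq\cl\conv T_D(\bar x)$;
\item the \emph{local error bound condition} if $d_D(x)\le \mu\norm{g(x)_+}$ for some $\mu>0$ and all $x$ near $\bar x$;
\item \emph{quasinormality} \cite{H,BO} if there is no nonzero $v\in\R_+^{I(\bar x)}$ with $0\in\sum_{j\in I(\bar x)}v_j\partial g_j(\bar x)$ for which some sequence $x^k\to\bar x$ has $g_j(x^k)>0$ for all $k$ and all $j$ with $v_j>0$.
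\end{itemize}
Concave constraints are quasinormal at every feasible point, since their Clarke subgradients are supergradients.

\begin{definition}[{\cite[Definition 3.5]{KFZ}}]\label{def:sub}
A point $\bar x\in D$ satisfies \emph{subMFC} if some $I\subseteq I(\bar x)$ has the following two properties.
\begin{enumerate}[label=(\roman*)]
\item\label{i} There is no nonzero $v\in\R^I_+$ with $0\in\sum_{j\in I}v_j\partial g_j(\bar x)$.
\item There are $(x^k,\delta^k,\epsilon^k)\to(\bar x,0,0)$ and $u^k\ge0$ such that, for all $k$, we have $I=\{j\mid g_j(x^k)=\delta^k_j\}$ and
\[
\epsilon^k\in\partial f(x^k)+\sum_{j=1}^qu_j^k\partial g_j(x^k),\qquad g(x^k)\le\delta^k,\qquad (u^k)^\top(g(x^k)-\delta^k)=0.
\]
\end{enumerate}
\end{definition}

\begin{proposition}[{\cite[Theorems 3.6 and 4.7]{KFZ}}]\label{prop:KFZ}
A feasible point that satisfies subMFC is a KKT point. A local minimizer of \eqref{P} that satisfies quasinormality also satisfies subMFC.
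\end{proposition}

\section{The colorful Abadie constraint qualification}
We first express subMFC in terms of directions. Let $\bar x\in D$. We call $I\subseteq I(\bar x)$ an \emph{MF set} at $\bar x$ if it has property \ref{i} of Definition~\ref{def:sub}. The empty set is an MF set, and so is every subset of an MF set. Let $\mathcal M(\bar x)$ be the family of MF sets that are maximal with respect to inclusion. For $I\subseteq I(\bar x)$, we define the open convex cone
\[
U_I\coloneqq\{d\in\R^n\mid g_j^\circ(\bar x;d)<0\ \ \forall j\in I\},
\]
so that $U_\emptyset=\R^n$. The next lemma is elementary.

\begin{lemma}\label{lem:primal}
A set $I\subseteq I(\bar x)$ is an MF set if and only if $U_I\ne\emptyset$. For an MF set $I$, the following statements are equivalent:
\begin{enumerate}[label=(\alph*)]
\item subMFC holds at $\bar x$ with the set $I$;
\item $0\in\partial f(\bar x)+\sum_{j\in I}u_j\partial g_j(\bar x)$ for some $u\in\R_+^I$;
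\item $f^\circ(\bar x;d)\ge0$ for all $d\in U_I$.
\end{enumerate}
Consequently, subMFC fails at $\bar x$ if and only if, for each $I\in\mathcal M(\bar x)$, there is $d^I\in U_I$ with $f^\circ(\bar x;d^I)<0$.
\end{lemma}

\begin{proof}
By strict separation, the support functions of finitely many nonempty compact convex sets are simultaneously negative at some point if and only if the convex hull of the union of these sets does not contain $0$. For the sets $\partial g_j(\bar x)$, $j\in I$, this is the first assertion. Adding the set $\partial f(\bar x)$, we see that (c) holds if and only if $0\in u_0\partial f(\bar x)+\sum_{j\in I}u_j\partial g_j(\bar x)$ for some nonzero $(u_0,u)\ge0$. For an MF set, $u_0=0$ is impossible. Hence, (b) and (c) are equivalent.

Given (b), we extend $u$ by zeros and obtain (a) from $x^k\coloneqq\bar x$, $u^k\coloneqq u$, $\epsilon^k\coloneqq0$, with $\delta_j^k\coloneqq0$ for $j\in I$ and $\delta^k_j\coloneqq1/k$ otherwise. Given (a), complementarity yields $u^k_j=0$ for $j\notin I$. Thus, subMFC also holds for the problem in which only the constraints in $I$ are kept, and Proposition~\ref{prop:KFZ} gives (b).

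The last assertion follows because $U_I$ shrinks when $I$ grows.
\end{proof}

\begin{definition}
Let $\bar x\in D$. A \emph{colorful polytope} at $\bar x$ is a set
\[
P=\conv\{d^I\mid I\in\mathcal M(\bar x)\},\qquad\text{where } d^I\in U_I\text{ for each }I\in\mathcal M(\bar x).
\]
The \emph{colorful Abadie CQ (cACQ)} holds at $\bar x$ if every colorful polytope meets $T_D(\bar x)$. The \emph{colorful Guignard CQ (cGCQ)} holds at $\bar x$ if every colorful polytope meets $\cl\conv T_D(\bar x)$.
\end{definition}

The common point is allowed to be the origin. Both conditions depend only on $g$ and $\bar x$.

\begin{theorem}\label{thm:main}
Let $\bar x\in D$.
\begin{enumerate}[label=(\alph*)]
\item cACQ holds at $\bar x$ if and only if subMFC holds at $\bar x$ for every locally Lipschitz continuous $f$ for which $\bar x$ is a local minimizer of \eqref{P}. The equivalence remains true if only convex functions $f$ are admitted.
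\item cGCQ holds at $\bar x$ if and only if subMFC holds at $\bar x$ for every continuously differentiable $f$ for which $\bar x$ is a local minimizer of \eqref{P}.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $\bar x$ is a local minimizer at which subMFC fails. By Lemma~\ref{lem:primal} and the convexity of $f^\circ(\bar x;\cdot)$, this function is negative on some colorful polytope $P$. It is nonnegative on $T_D(\bar x)$, so $P$ misses $T_D(\bar x)$. If $f$ is continuously differentiable, then $f^\circ(\bar x;\cdot)$ is linear, and $P$ even misses $\cl\conv T_D(\bar x)$. This proves that the two CQs are sufficient.

Now let $P$ be a colorful polytope that misses $T_D(\bar x)$. Then $0\notin P$, so there is $a\in\R^n$ with $a^\top d>0$ for all $d\in P$. The polyhedral cone $C\coloneqq\R_+P$ meets the closed cone $T_D(\bar x)$ only at the origin. By compactness, there is $\epsilon>0$ with $d_C(d)-\epsilon a^\top d>\epsilon$ for all unit vectors $d\in T_D(\bar x)$. Define
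\[
f(x)\coloneqq d_C(x-\bar x)-\epsilon a^\top(x-\bar x),
\]
which is a sublinear function of $x-\bar x$. We have $f(x)\ge\epsilon\norm{x-\bar x}$ for all $x\in D$ near $\bar x$, since otherwise a limit of vectors $(x^k-\bar x)/\norm{x^k-\bar x}$ would contradict the choice of $\epsilon$. Hence, $\bar x$ is a local minimizer. On the other hand, $f^\circ(\bar x;d)=-\epsilon a^\top d<0$ for all $d\in P$. By Lemma~\ref{lem:primal}, subMFC fails. This completes (a).

Finally, let $P$ miss $\cl\conv T_D(\bar x)$. Strict separation gives a vector $a$ with $a^\top d>0$ on $P$ and $a^\top d\le0$ on $T_D(\bar x)$. For every vector with the latter property, there is a continuously differentiable $f$ with $\nabla f(\bar x)=-a$ that attains its minimum over $D$ at $\bar x$ \cite[Theorems 6.11 and 6.28]{RW}; this construction goes back to \cite{GT}. Again, subMFC fails by Lemma~\ref{lem:primal}.
\end{proof}

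\begin{remark}
By Proposition~\ref{prop:KFZ}, cACQ is a CQ in the usual sense. If it fails, then the failure of subMFC is stable: the convex function in the proof remains a counterexample after adding any function with a sufficiently small Lipschitz constant.
\end{remark}

\begin{example}
Let $g_1(x)\coloneqq|x_1|-x_2$, $g_2\coloneqq-g_1$ and $\bar x=(0,0)$. The maximal MF sets are $\{1\}$ and $\{2\}$, with the cones $U\coloneqq\{d\mid d_2>|d_1|\}$ and $-U$. Every segment from $U$ to $-U$ crosses $T_D(\bar x)=\{d\mid d_2=|d_1|\}$, so cACQ holds.

Now add $g_3(x)\coloneqq x_1^2+(x_2+1)^2-1$ and $g_4\coloneqq-g_3$, as in \cite[Example 3.7]{KFZ}. The maximal MF sets become $\{1,4\}$ and $\{2,3\}$, with the same two cones, while $T_D(\bar x)$ shrinks to the origin. The segment from $(0,1)$ to $(-4,-5)$ shows that cGCQ fails. Both endpoints are descent directions of $3x_1-2x_2$, which confirms the failure of subMFC found in \cite{KFZ} for this objective function.
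\end{example}

\section{Comparison to other constraint qualifications}
In Sections 4.1--4.3, we locate cACQ among the known CQs. Section 4.4 measures the gaps between them, and Section 4.5 gives a summary.

\subsection{Quasinormality, Abadie and Guignard constraint qualifications}

\begin{proposition}\label{prop:between}
At a feasible point, quasinormality implies cACQ, cACQ implies ACQ, and cGCQ implies GCQ. All three implications are strict.
\end{proposition}

\begin{proof}
The first implication follows from Proposition~\ref{prop:KFZ} and Theorem~\ref{thm:main}. If $w\in L_D(\bar x)$ and $P$ is a colorful polytope, then $w+tP$ is colorful for all $t>0$ by sublinearity. Letting $t\downarrow0$, we see that $w$ belongs to every closed set that meets all colorful polytopes. This proves the other two implications. Strictness follows from the next example.
\end{proof}

\begin{example}\label{ex:strict}
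(a) Let $q=1$ and $g(x)\coloneqq\norm{x}$. At the only feasible point, we have $T_D(0)=L_D(0)=\{0\}$, and $\partial g(0)$ generates the cone $\R^n$. So ACQ, CCP and the local error bound condition hold. The only MF set is empty, so every singleton is a colorful polytope, and cGCQ fails.

(b) Let $q=1$ and $g(x)\coloneqq x_1^4-x_2^2$ on $\R^2$. Then $T_D(0)=\R^2$, and MFCQ holds at all other feasible points. Hence, cACQ holds on all of $D$. For small $t>0$, we have $g(t,0)=t^4$ and $d_D(t,0)\ge t^2/4$. As $\nabla g(0)=0$, both quasinormality and the local error bound condition fail at the origin.
\end{example}

\subsection{Systems with one nonsmooth constraint}
Let $\ell\in I(\bar x)$, and suppose that $\partial g_j(\bar x)=\{a_j\}$ for all $j\in J\coloneqq I(\bar x)\setminus\{\ell\}$. We define
\begin{align*}
L(\bar x)&\coloneqq\{d\mid a_j^\top d\le0\ \ \forall j\in J\},\\
Q(\bar x)&\coloneqq\{s\in\partial g_\ell(\bar x)\mid s^\top d\ge0\ \ \forall d\in L(\bar x)\},\\
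E(\bar x)&\coloneqq\begin{cases}
L_D(\bar x),&\text{if }Q(\bar x)=\emptyset,\\
\{d\in L(\bar x)\mid s^\top d=0\text{ for some }s\in Q(\bar x)\},&\text{if }Q(\bar x)\ne\emptyset.
\end{cases}
\end{align*}
The cone $E(\bar x)$ contains $L_D(\bar x)$ and need not be convex.

\begin{theorem}\label{thm:one}
In this setting, cACQ holds at $\bar x$ if and only if $E(\bar x)\subseteq T_D(\bar x)$, and cGCQ holds at $\bar x$ if and only if $E(\bar x)\subseteq\cl\conv T_D(\bar x)$.
\end{theorem}

\begin{proof}
We omit the argument $\bar x$. For sufficiency, we show that every colorful polytope $P$ meets $E$. Observe that, for $s\in\partial g_\ell(\bar x)$ and $v\ge0$,
\begin{equation}\label{eq:Q}
v_\ell s+\sum_{j\in J}v_ja_j=0,\quad v_\ell>0\qquad\Longrightarrow\qquad s\in Q.
\end{equation}
Also, by Proposition~\ref{prop:between}, a system of concave, positively homogeneous inequalities satisfies cACQ at the origin, where the contingent cone equals the feasible set.

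Let $Q=\emptyset$. By \eqref{eq:Q}, the maximal MF sets are the sets $I\cup\{\ell\}$, where $I$ is a maximal MF set of the linear system that defines $L$. Thus, $P$ is colorful for this linear system and meets $L$. Since $P\subseteq U_{\{\ell\}}$, it meets $L\cap U_{\{\ell\}}\subseteq E$.

Let $Q\neq\emptyset$. Consider, at $d=0$, the concave system
\[
a_j^\top d\le0\quad(j\in J),\qquad \min_{s\in Q}s^\top d\le0,
\]
whose feasible set is $E$. As $Q$ is compact and convex, it is the Clarke subdifferential of the last function at $0$. By \eqref{eq:Q}, this system has the same MF sets as the original one. Its cones $U_I$ contain the original cones, because $Q\subseteq\partial g_\ell(\bar x)$. Hence, $P$ is colorful for the concave system and meets $E$.

For necessity, let $T$ be either $T_D$ or $\cl\conv T_D$, and suppose that $T$ meets all colorful polytopes. Note that $T$ is a closed cone contained in $L$. If $Q=\emptyset$, Proposition~\ref{prop:between} applies. Otherwise, take $w\in L$ and $s\in Q$ with $s^\top w=0$. Fix $d^I\in U_I$ for $I\in\mathcal M$, and choose $\alpha,\beta>0$ such that $s^\top d^I\le-\alpha$ if $\ell\in I$ and $s^\top d^I\le\beta$ if $\ell\notin I$. If $\ell\notin I$, then $d^I+kw\in U_I$ for all $k\in\mathbb N$. Hence, there are convex weights $\lambda^k_I$ with
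\[
p^k\coloneqq\sum_{I\in\mathcal M}\lambda_I^kd^I+t_kkw\in T,\qquad\text{where }t_k\coloneqq\sum_{I\not\ni\ell}\lambda_I^k.
\]
From $p^k\in L$ we get $0\le s^\top p^k\le-\alpha(1-t_k)+\beta t_k$, that is, $t_k\ge\alpha/(\alpha+\beta)$. Therefore, $p^k/(t_kk)\to w$, and $w\in T$.
\end{proof}

If $\partial g_\ell(\bar x)$ is a singleton as well, then $E(\bar x)=L_D(\bar x)$. So the assumption CPLD in \cite[Theorem 4.4]{KFZ} can be replaced by ACQ, and by nothing weaker:

\begin{corollary}\label{cor:smooth}
If $\partial g_j(\bar x)$ is a singleton for all $j\in I(\bar x)$, then, at $\bar x$, cACQ is equivalent to ACQ, and cGCQ is equivalent to GCQ.
\end{corollary}

\subsection{Local error bound condition}
By Example~\ref{ex:strict}, cACQ and the local error bound condition are independent. For differentiable convex constraints, Li \cite{L} showed that ACQ at all feasible points yields local error bounds. With the colorful condition, differentiability is not needed. The proof uses the classical bound on multipliers in terms of a Slater point.

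\begin{proposition}
If $g_1,\dots,g_q$ are convex and cGCQ holds at all feasible points near $\bar x\in D$, then the local error bound condition holds at $\bar x$.
\end{proposition}

\begin{proof}
For each $I$ for which this is possible, fix a point $x^I$ with $g_j(x^I)<0$ for all $j\in I$. Let $-\alpha<0$ be an upper bound for these finitely many values. Take $z\notin D$ near $\bar x$, and let $x$ be its projection onto $D$. Theorem~\ref{thm:main} and Lemma~\ref{lem:primal}, applied to $f=\frac12\norm{\cdot-z}^2$, give $z-x=\sum_{j\in I}u_js_j$ with an MF set $I$ at $x$, $u\ge0$ and $s_j\in\partial g_j(x)$. As $U_I\neq\emptyset$, the point $x^I$ is defined. By convexity,
\[
\norm{z-x}^2\le\sum_{j\in I}u_jg_j(z)\le\norm{u}_1\norm{g(z)_+},\qquad
(z-x)^\top(x^I-x)\le\sum_{j\in I}u_jg_j(x^I)\le-\alpha\norm{u}_1.
\]
Together, these inequalities yield $d_D(z)\le\alpha^{-1}\norm{x^I-x}\,\norm{g(z)_+}$, and $\norm{x^I-x}$ stays bounded.
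\end{proof}

\subsection{Codimension of the feasible set}
We now ask how thin a set can be described by $q$ inequalities that satisfy a given CQ. With the Hausdorff dimension $\dim_H$, let
\[
\codim_{\bar x}D\coloneqq n-\inf_{r>0}\dim_H\bigl(D\cap B(\bar x,r)\bigr).
\]
Recall that orthogonal projections do not increase the Hausdorff dimension. Under MFCQ, the codimension is zero. Under ACQ, CCP and the local error bound condition, it can equal $n$ for $q=1$, by Example~\ref{ex:strict}(a).

\begin{theorem}\label{thm:sperner}
If cGCQ holds at all feasible points near $\bar x\in D$, then
\[
\codim_{\bar x}D\le\binom{q}{\lfloor q/2\rfloor}-1.
\]
For all $q\ge2$ and $n\ge\binom{q}{\lfloor q/2\rfloor}-1$, equality is attained by convex piecewise linear constraints that satisfy cACQ at all feasible points.
\end{theorem}

\begin{proof}
Let $O$ be any open ball around $\bar x$ such that cGCQ holds on $D\cap O$. Among the points of $D\cap O$ with the fewest active constraints, choose a point $x^0$ with the most MF sets. For $x\in D$ near $x^0$, we have $I(x)\subseteq I(x^0)$, and hence $I(x)=I(x^0)$. By upper semicontinuity, each MF set at $x^0$ is an MF set at $x$. The choice of $x^0$ thus gives $\mathcal M(x)=\mathcal M(x^0)$.

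Fix a colorful polytope $P$ at $x^0$. Again by upper semicontinuity, there is $\epsilon>0$ with $B(x^0,\epsilon)\subseteq O$ such that $P+e$ is colorful at $x$ whenever $x\in D\cap B(x^0,\epsilon)$ and $\norm e\le\epsilon$. Put $R\coloneqq\epsilon+\max_{p\in P}\norm p$ and $\tau\coloneqq\epsilon/(2R)$. We claim that
\begin{equation}\label{eq:hit}
D\cap\bigl(x^0+\tau(P+e)\bigr)\neq\emptyset\qquad\forall e\in B(0,\epsilon).
\end{equation}
Fix $e$ and $N\in\mathbb N$, and set $z^0\coloneqq x^0$. Suppose that $i<N$ and $z^i\in x^0+\frac{i\tau}{N}(P+e)$ is given. Let $y^i$ be a point of $D$ nearest to $z^i$. Then $\norm{y^i-x^0}\le2\norm{z^i-x^0}\le\epsilon$. By cGCQ, there is $p^i\in(P+e)\cap\cl\conv T_D(y^i)$, and $(z^i-y^i)^\top p^i\le0$ because $y^i$ is a nearest point. The point $z^{i+1}\coloneqq z^i+\frac\tau Np^i$ lies in $x^0+\frac{(i+1)\tau}{N}(P+e)$ by convexity, and
\[
d_D(z^{i+1})^2\le\norm{z^{i+1}-y^i}^2\le d_D(z^i)^2+\tau^2R^2/N^2.
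\]
Hence, $d_D(z^N)^2\le\tau^2R^2/N$. Since $P$ is compact, \eqref{eq:hit} follows as $N\to\infty$.

Let $\pi$ be the orthogonal projection onto the orthogonal complement of $P-P$. It maps $P$ to a single point. By \eqref{eq:hit}, $\pi(D\cap O)$ contains a ball of the range of $\pi$. Therefore,
\[
\dim_H(D\cap O)\ge n-\dim P\ge n+1-|\mathcal M(x^0)|.
\]
No member of $\mathcal M(x^0)$ contains another one. By Sperner's theorem \cite{Sperner}, such a family of subsets of $\{1,\dots,q\}$ has at most $\binom q{\lfloor q/2\rfloor}$ members. This proves the bound.

To show that it is attained, let $\mathcal A$ be the family of all subsets of $\{1,\dots,q\}$ with $\lfloor q/2\rfloor$ elements. On the space $X\coloneqq\{x\in\R^{\mathcal A}\mid\sum_Ax_A=0\}$ of dimension $|\mathcal A|-1$, define
\[
g_j(x)\coloneqq\max\{x_A\mid A\in\mathcal A,\ j\notin A\},\qquad j=1,\dots,q.
\]
Each $A$ omits some $j$, so $g(x)\le0$ means $x\le0$, and $D=\{0\}$. At the origin,
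\[
U_I=\{d\in X\mid d_A<0\ \text{ for all }A\in\mathcal A\text{ with }I\not\subseteq A\}.
\]
This cone is nonempty if and only if $I$ is contained in some $A\in\mathcal A$. Thus, $\mathcal M(0)=\mathcal A$. Take any $d^I\in U_I$ for $I\in\mathcal A$, so that $d^I_A<0$ for all $A\ne I$. If the convex hull of these vectors missed the origin, there would be $a\in\R^{\mathcal A}$ with $a^\top d^I>0$ for all $I\in\mathcal A$. But if $a_I$ is a smallest component of $a$, then
\[
a^\top d^I=\sum_{A\ne I}(a_A-a_I)d^I_A\le0.
\]
Hence, every colorful polytope contains the origin, and cACQ holds. For larger $n$, we add variables on which $g$ does not depend.
\end{proof}

\begin{remark}
It is not enough to assume cACQ at $\bar x$ alone. For $D\coloneqq\{0\}\cup\{\pm1/k\mid k\in\mathbb N\}$ and $g\coloneqq d_D$, we have $T_D(0)=\R$ and $\codim_0D=1$.
\end{remark}

Quasinormal systems can also have exponentially many maximal MF sets, as the inequalities $\pm x_i\le0$ show. Nevertheless, their codimension obeys the same bound as that of linear systems. The proof uses Brouwer's theorem to restore feasibility along finitely many subspaces of small dimension. It also recovers the known error bound under quasinormality \cite{GYZ}.

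\begin{theorem}\label{thm:quasi}
Let $\bar x\in D$ satisfy quasinormality, and let $k$ be the largest cardinality of an MF set at $\bar x$. Then $\codim_{\bar x}D\le\min\{k,q-1\}$. The value $q-1$ is attained for all $q\ge2$ and $n\ge q-1$.
\end{theorem}

\begin{proof}
For all $x$ near $\bar x$, the set $\{j\mid g_j(x)>0\}$ is an MF set at $\bar x$. Otherwise, along some sequence converging to $\bar x$, it would be a fixed subset of $I(\bar x)$ that is not an MF set, contrary to quasinormality. Let $r>0$ be so small that this holds on $B\coloneqq B(\bar x,r)$. Choose $d^I\in U_I$ for each nonempty MF set $I$, and put $d^\emptyset\coloneqq0$. After scaling these vectors and decreasing $r$, we have
\begin{equation}\label{eq:desc}
s^\top d^I\le-1\qquad\forall j\in I,\ x\in B,\ s\in\partial g_j(x).
\end{equation}
Let $R\coloneqq\max_I\norm{d^I}$. For $x\in B$, define
\[
\gamma(x)\coloneqq\max_jg_j(x)_+,\qquad V(x)\coloneqq\int_0^\infty d^{\{j\,\mid\, g_j(x)>t\}}\,\mathrm dt.
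\]
The second formula is that of the Choquet integral, or Lov\'asz extension. Clearly, $\norm{V(x)}\le R\gamma(x)$. The map $V$ is continuous, since the integrands for $x$ and $x'$ differ only on a set of measure at most $\norm{g(x)-g(x')}_1$. For fixed $x$, the index sets in the integral are nested MF sets, so at most $k$ different nonempty ones occur. Hence, $V(B)$ is contained in a finite union $\Gamma$ of subspaces of dimension at most $k$.

Take any $z$ with $R\gamma(z)<\rho\coloneqq r-\norm{z-\bar x}$. These points form a neighborhood of $\bar x$. For $\tau>0$, the continuous map
\[
x\mapsto z+\sigma(x)V(x),\qquad\sigma(x)\coloneqq\frac{\tau\rho}{\max\{\rho,\tau\norm{V(x)}\}},
\]
sends $B(z,\rho)\subseteq B$ into itself. Let $x$ be a fixed point and $\sigma\coloneqq\sigma(x)$. We claim that
\begin{equation}\label{eq:apriori}
(1+\sigma)\gamma(x)\le\gamma(z).
\end{equation}
This is clear if $\gamma(x)=0$. Otherwise, pick $j$ with $g_j(x)=\gamma(x)$. This index belongs to the index set in the integral for all $t<\gamma(x)$. By \eqref{eq:desc}, every subgradient $s$ of $g_j$ on $B$ satisfies $s^\top V(x)\le-\gamma(x)$. Lebourg's mean value theorem \cite[Theorem 2.3.7]{C} now gives $g_j(x)\le g_j(z)-\sigma\gamma(x)$, and \eqref{eq:apriori} follows.

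By \eqref{eq:apriori}, we have $\norm{x-z}\le\sigma R\gamma(x)\le R\gamma(z)<\rho$, which forces $\sigma=\tau$. Thus, $\gamma(x)\le\gamma(z)/(1+\tau)$ and $x-z\in\Gamma$. An accumulation point for $\tau\to\infty$ shows that $z\in(D\cap B)+\Gamma$. So a neighborhood of $\bar x$ is covered by finitely many closed sets $(D\cap B)+W$ with subspaces $W$ of dimension at most $k$. One of these sets has an interior point, and then the projection of $D\cap B$ onto $W^\perp$ contains a ball of $W^\perp$. As $r$ can be arbitrarily small, $\codim_{\bar x}D\le k$.

If $k=q$, then MFCQ holds and the codimension is zero. Finally, the linear constraints $x_1\le0,\dots,x_{q-1}\le0$ and $-x_1-\dots-x_{q-1}\le0$ attain the value $q-1$.
\end{proof}

\begin{remark}\label{rem:two}
The exponential gain starts with the second nonsmooth constraint. In the setting of Theorem~\ref{thm:one}, let $\bar x$ be an isolated feasible point that satisfies cACQ, so that $E(\bar x)=\{0\}$. Then $Q(\bar x)\ne\emptyset$, since otherwise the proof gives a point of $E(\bar x)\cap U_{\{\ell\}}$. Hence, $E(\bar x)$ contains all $d$ with $a_j^\top d=0$ for $j\in J$, and $q\ge n+1$ follows. In contrast, two nonsmooth and $O(\log n)$ linear constraints can isolate a point of $\R^n$ under cACQ, see Appendix~\ref{app}.
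\end{remark}

\subsection{Summary of the comparisons}
In the following table, each condition strictly implies the one below it. The entries are the largest possible codimension of a feasible set, over all $n$, if the condition holds at all of its points.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\hline
Condition & $q$ constraints & $q=4$ & $q=10$\\
\hline
MFCQ & $0$ & $0$ & $0$\\
Quasinormality & $q-1$ & $3$ & $9$\\
cACQ (subMFC for all objectives) & $\binom{q}{\lfloor q/2\rfloor}-1$ & $5$ & $251$\\
ACQ & unbounded & unbounded & unbounded\\
\hline
\end{tabular}
\end{center}

\section{Application to bilevel optimization problems}
We turn to \eqref{LLVFR}. As in \cite{KFZ}, the lower-level problem is assumed to be solvable for all $x$, and $F$, $\hat f$ and $\varphi$ are locally Lipschitz continuous. In addition, let $c\coloneqq(G,\hat g)$ be continuously differentiable. With $z=(x,y)$, we write
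\[
\Omega\coloneqq\{z\mid c(z)\le0\},\qquad J(z)\coloneqq\{j\mid c_j(z)=0\},\qquad h(z)\coloneqq\hat f(x,y)-\varphi(x).
\]
Then $h\ge0$ on $\Omega$, and the feasible set of \eqref{LLVFR} is $D=\{z\in\Omega\mid h(z)=0\}$. Only the constraint $h\le0$ can be nonsmooth, so Theorem~\ref{thm:one} applies at every feasible point. We fix $\bar z\in D$ and make the following assumption.
\begin{enumerate}
\item[(A)] The functions $c_j$, $j\in J(\bar z)$, are affine, or their gradients at $\bar z$ with respect to $(x,y)$ are linearly independent.
\end{enumerate}
For $A\subseteq J(\bar z)$, we call $\Omega_A\coloneqq\{z\in\Omega\mid c_j(z)=0\ \forall j\in A\}$ a \emph{face}. Moreover, let
\[
\mathcal N\coloneqq\Bigl\{A\subseteq J(\bar z)\Bigm| 0\in\partial h(\bar z)+\sum_{j\in A}v_j\nabla c_j(\bar z)\ \text{ for some }v\ge0\Bigr\}.
\]

All statements below are local. A local $C^1$ change of coordinates transforms Clarke subdifferentials and contingent cones by mutually dual linear isomorphisms, and distorts distances by bounded factors. Thus, it affects neither cACQ and cGCQ, nor $\mathcal N$, nor error bounds. By (A), we may therefore assume in the proofs that $\bar z=0$ and $c_j(z)=a_j^\top z$ for all $j$, after dropping inactive constraints. The sets $\Omega_A$ are then the faces of the polyhedral cone $\Omega$.

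For $A\notin\mathcal N$, the closed set $\partial h(0)+\sum_{j\in A}\R_+a_j$ misses the origin. By upper semicontinuity, there are $\kappa>0$ and an open ball $O$ around $0$, which we may shrink, such that
\begin{equation}\label{eq:kappa}
z\in O,\quad s\in\partial h(z),\quad v\ge0,\quad\Bigl\lVert s+\sum_{j\in A}v_ja_j\Bigr\rVert\le\kappa\qquad\Longrightarrow\qquad A\in\mathcal N.
\end{equation}
Each $z\in D\cap O$ is a local minimizer of $h$ on $\Omega$, so $0\in\partial h(z)+\sum_{j\in J(z)}\R_+a_j$. Consequently,
\begin{equation}\label{eq:feas}
Q(z)\ne\emptyset\quad\text{and}\quad J(z)\in\mathcal N\qquad\forall z\in D\cap O.
\end{equation}

Smooth upper-level objective functions already force a rigid structure.

\begin{proposition}\label{prop:faces}
Let (A) hold. Suppose that $\bar z$ has a neighborhood in which, for every continuously differentiable $F$, all local minimizers of \eqref{LLVFR} satisfy LLVFR-subMFC. Then, near $\bar z$, the set $D$ is a union of faces.
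\end{proposition}

\begin{proof}
By Theorems~\ref{thm:main} and~\ref{thm:one}, we may assume that $E(z)\subseteq\cl\conv T_D(z)$ for all $z\in D\cap O$. It suffices to show that every face $\Phi$ whose relative interior $\ri\Phi$ meets $D\cap O$ satisfies $\Phi\cap O\subseteq D$. Suppose that $\Phi$ is a counterexample which is maximal with respect to inclusion. Then no strictly larger face has a relative interior that meets $D\cap O$. Hence, near each point of $C\coloneqq O\cap\ri\Phi$, the set $D$ is contained in $C$.

The set $D\cap C$ is nonempty and relatively closed in the convex set $C$, and it differs from $C$ because $\Phi\cap O\subseteq\cl C$. So it has a boundary point relative to $C$. Choose $z'\in C\setminus D$ so close to this point that a point $z\in D$ nearest to $z'$ lies in $C$, and put $w\coloneqq z'-z\ne0$. Since $z,z'\in\ri\Phi$, both $w$ and $-w$ belong to $L(z)$. Thus, $s^\top w=0$ for all $s\in Q(z)$, and \eqref{eq:feas} gives $w\in E(z)\subseteq\cl\conv T_D(z)$. But $w^\top d\le0$ for all $d\in\cl\conv T_D(z)$, since $z$ is a nearest point. This contradicts $w\ne0$.
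\end{proof}

\begin{theorem}\label{thm:bilevel}
Under (A), the following statements are equivalent.
\begin{enumerate}[label=(\alph*)]
\item The point $\bar z$ has a neighborhood in which, for every locally Lipschitz continuous $F$, all local minimizers of \eqref{LLVFR} satisfy LLVFR-subMFC.
\item Near $\bar z$, the feasible set $D$ coincides with $\bigcup_{A\in\mathcal N}\Omega_A$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let (a) hold. By Proposition~\ref{prop:faces}, $D$ coincides near $0$ with a closed cone, which must be $T_D(0)$. For $A\in\mathcal N$, there is a vector $s=-\sum_{j\in A}v_ja_j\in\partial h(0)$ with $v\ge0$. It belongs to $Q(0)$ and is orthogonal to $\Omega_A$. Hence, $\Omega_A\subseteq E(0)\subseteq T_D(0)$ by Theorems~\ref{thm:main} and~\ref{thm:one}. This is one inclusion in (b). The other one follows from \eqref{eq:feas}, as $z\in\Omega_{J(z)}$.

Conversely, let the equality in (b) hold in $O$. Take $z\in D\cap O$ and $d\in E(z)$. By \eqref{eq:feas}, we have $d\in L(z)$ and $s^\top d=0$ for some $s\in Q(z)$. Farkas' lemma gives $s=-\sum_{j\in A}v_ja_j$ with $A\subseteq J(z)$ and $v_j>0$ for all $j\in A$. Then $A\in\mathcal N$ by \eqref{eq:kappa}, and $a_j^\top d=0$ for all $j\in A$. Thus, $z+td\in\Omega_A\cap O\subseteq D$ for small $t>0$, and $d\in T_D(z)$. Theorems~\ref{thm:one} and~\ref{thm:main} yield (a).
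\end{proof}

Statement (b) is a complementary slackness principle: a point of $\Omega$ near $\bar z$ is feasible as soon as its active constraints include the support of one of the multipliers $v$ computed at $\bar z$. This is familiar from linear programming. It matches the observation in \cite[Section 5.1]{KFZ} that LLVFR-subMFC holds automatically for fully linear lower-level problems.

\subsection{Comparison to partial calmness}
Problem \eqref{LLVFR} is \emph{partially calm} at a local minimizer $z^*$ if and only if $z^*$ is a local minimizer of $F+\mu h$ on $\Omega$ for some $\mu>0$, see \cite{YZ}.

\begin{theorem}\label{thm:pc}
Let (A) and the statements of Theorem~\ref{thm:bilevel} hold. Then there is $\mu>0$ with
\begin{equation}\label{eq:sharp}
d_D(z)\le\mu h(z)\qquad\text{for all }z\in\Omega\text{ near }\bar z.
\end{equation}
In particular, $\bar z$ has a neighborhood in which, for every locally Lipschitz continuous $F$, problem \eqref{LLVFR} is partially calm at all local minimizers. Conversely, (A) and \eqref{eq:sharp} do not imply the statements of Theorem~\ref{thm:bilevel}.
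\end{theorem}

\begin{proof}
Let the equality in Theorem~\ref{thm:bilevel}(b) hold in $O$, and choose $r>0$ with $B(0,r)\subseteq O$. Take $z\in\Omega\cap O$ with $\norm z+h(z)/\kappa<r$, and let $z'$ minimize $h+\kappa\norm{\cdot-z}$ over $\Omega\cap B(0,r)$. Since $h(z')\ge0$, we have $\kappa\norm{z'-z}\le h(z)$, so $z'$ is an interior point of the ball. The necessary optimality condition at $z'$ provides $s\in\partial h(z')$ and $v\ge0$ with $\norm{s+\sum_{j\in J(z')}v_ja_j}\le\kappa$. By \eqref{eq:kappa}, $J(z')\in\mathcal N$, and hence $z'\in D$. This proves \eqref{eq:sharp}.

Let $z^*$ be a local minimizer around which \eqref{eq:sharp} holds, and let $\lambda$ be a Lipschitz constant of $F$ near $z^*$. Comparing $z\in\Omega$ near $z^*$ with a nearest feasible point, we get $F(z)\ge F(z^*)-\lambda d_D(z)\ge F(z^*)-\lambda\mu h(z)$. This is partial calmness. The last assertion follows from the next example.
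\end{proof}

\begin{example}
Consider the lower-level problem
\[
\min_y\ y(1-y)+xy\quad\text{s.t.}\quad-y\le0,\quad y-1\le0
\]
without upper-level constraints. Then $\varphi(x)=\min\{0,x\}$ and
\[
h(x,y)=y(1-y)+x_+y+(-x)_+(1-y),\qquad D=(\R_+\times\{0\})\cup(\R_-\times\{1\}).
\]
For $0\le y\le\frac12$, we have $2h(x,y)\ge y+(-x)_+\ge d_D(x,y)$, and the case $\frac12\le y\le1$ is symmetric. Thus, \eqref{eq:sharp} holds on all of $\Omega$, and every local minimizer is partially calm for every $F$.

However, $D$ is not a union of faces near the origin. Specifically, the origin is a local minimizer for $F(x,y)\coloneqq x$. As $\partial h(0,0)=[-1,0]\times\{1\}$, each of the two active constraints forms a maximal MF set. The direction $(-1,1)$ belongs to the cone $U_I$ of the constraint $-y\le0$, and $(-1,-2)$ belongs to that of $h\le0$. Both decrease $F$, so LLVFR-subMFC fails by Lemma~\ref{lem:primal}.
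\end{example}

Finally, (A) cannot be relaxed to MFCQ for the system $c\le0$.

\begin{example}
Let $x\in\R^2$ and $G(x,y)\coloneqq y+x_1^4-x_2^2$, with the lower-level problem $\min_y\{-y\mid y\le0\}$. The system $c\le0$ satisfies MFCQ everywhere. We have $h(x,y)=-y$ and $D=\{(x,0)\mid x_1^4\le x_2^2\}$. As in Example~\ref{ex:strict}(b), ACQ holds at all feasible points. By Corollary~\ref{cor:smooth} and Theorem~\ref{thm:main}, LLVFR-subMFC holds at all local minimizers for all $F$. But for small $t>0$, the points $z^t\coloneqq(t,0,-t^4)\in\Omega$ satisfy $h(z^t)=t^4$ and $d_D(z^t)\ge t^2/4$. For $F\coloneqq-d_D$, the origin is therefore a global minimizer at which partial calmness fails.
\end{example}

\section{Final remarks}
We identified cACQ as the exact condition under which subMFC is a necessary optimality condition for all objective functions. It reduces to ACQ for smooth constraints. For nonsmooth constraints, it admits feasible sets of exponentially larger codimension than quasinormality does. For the value function reformulation under (A), it forces the feasible set to be a union of faces and implies partial calmness. So, in that setting, any advantage of LLVFR-subMFC over partial calmness is confined to particular objective functions or particular points. We do not know the analogue of cACQ for the disjunctive version of subMFC in \cite{KM}, where the convexity behind Lemma~\ref{lem:primal} is not available.

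\begin{thebibliography}{99}
\bibitem{AMRS} Andreani, R., Mart\'inez, J.M., Ramos, A., Silva, P.J.S.: A cone-continuity constraint qualification and algorithmic consequences. SIAM J. Optim. 26, 96--110 (2016)
\bibitem{B} B\'ar\'any, I.: A generalization of Carath\'eodory's theorem. Discrete Math. 40, 141--152 (1982)
\bibitem{BO} Bertsekas, D.P., Ozdaglar, A.E.: Pseudonormality and a Lagrange multiplier theory for constrained optimization. J. Optim. Theory Appl. 114, 287--343 (2002)
\bibitem{C} Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
\bibitem{CLSW} Clarke, F.H., Ledyaev, Yu.S., Stern, R.J., Wolenski, P.R.: Nonsmooth Analysis and Control Theory. Springer, New York (1998)
\bibitem{GT} Gould, F.J., Tolle, J.W.: A necessary and sufficient qualification for constrained optimization. SIAM J. Appl. Math. 20, 164--172 (1971)
\bibitem{GYZ} Guo, L., Ye, J.J., Zhang, J.: Mathematical programs with geometric constraints in Banach spaces: enhanced optimality, exact penalty, and sensitivity. SIAM J. Optim. 23, 2295--2319 (2013)
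\bibitem{HO} Henrion, R., Outrata, J.V.: Calmness of constraint systems with applications. Math. Program. 104, 437--464 (2005)
\bibitem{HS} Henrion, R., Surowiec, T.: On calmness conditions in convex bilevel programming. Appl. Anal. 90, 951--970 (2011)
\bibitem{H} Hestenes, M.R.: Optimization Theory: The Finite Dimensional Case. Wiley, New York (1975)
\bibitem{KFZ} K\"aming, I., Fischer, A., Zemkoho, A.B.: A new problem qualification based on approximate KKT conditions for Lipschitzian optimization with application to bilevel programming. arXiv preprint (2024)
\bibitem{KM} K\"aming, I., Mehlitz, P.: Approximate stationarity in disjunctive optimization: concepts, qualification conditions, and application to MPCCs. arXiv preprint (2025)
\bibitem{KK} Klatte, D., Kummer, B.: Optimization methods and stability of inclusions in Banach spaces. Math. Program. 117, 305--330 (2009)
\bibitem{L} Li, W.: Abadie's constraint qualification, metric regularity, and error bounds for differentiable convex inequalities. SIAM J. Optim. 7, 966--978 (1997)
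\bibitem{M} Mehlitz, P.: Asymptotic regularity for Lipschitzian nonlinear optimization problems with applications to complementarity-constrained and bilevel programming. arXiv:2105.01985 (2021)
\bibitem{MMZ} Mehlitz, P., Minchenko, L.I., Zemkoho, A.B.: A note on partial calmness for bilevel optimization problems with linearly structured lower level. arXiv:2003.06138 (2020)
\bibitem{PVZ} Pe\~na, J., Vera, J.C., Zuluaga, L.F.: New characterizations of Hoffman constants for systems of linear constraints. Math. Program. 187, 79--109 (2021)
\bibitem{RW} Rockafellar, R.T., Wets, R.J-B.: Variational Analysis. Springer, Berlin (1998)
\bibitem{Spencer} Spencer, J.: Minimal completely separating systems. J. Combin. Theory 8, 446--447 (1970)
\bibitem{Sperner} Sperner, E.: Ein Satz \"uber Untermengen einer endlichen Menge. Math. Z. 27, 544--548 (1928)
\bibitem{YZ} Ye, J.J., Zhu, D.L.: Optimality conditions for bilevel programming problems. Optimization 33, 9--27 (1995)
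\end{thebibliography}

\appendix
\section{An example with two nonsmooth constraints}\label{app}
We verify the last claim of Remark~\ref{rem:two}.

\begin{example}
Let $n\ge2$ and $k\coloneqq\lceil\log_2n\rceil$. Since $\binom{2k}{k}\ge2^k\ge n$, there is a family $\mathcal A$ of $n$ subsets of $\{1,\dots,2k\}$ with $k$ elements each, two of which are complementary. In particular, every index is omitted by some $A\in\mathcal A$. On $\R^{\mathcal A}$, put $\sigma(x)\coloneqq\sum_Ax_A$ and $\epsilon\coloneqq1/(8kn)$, and consider the constraint functions
\begin{gather*}
g_j(x)\coloneqq\sum_{A\not\ni j}x_A-\epsilon\sigma(x)\qquad(j=1,\dots,2k),\\
g_{2k+1}(x)\coloneqq\max_A(-x_A),\qquad g_{2k+2}(x)\coloneqq\max_Ax_A-\frac{\sigma(x)}{2n}.
\end{gather*}
The last constraint implies $\sigma(x)\le\sigma(x)/2$, and the one before it says $x\ge0$. Hence, $D=\{0\}$.

The cone $U_{\{2k+2\}}$ contains $(-1,\dots,-1)$. Each of its elements $d$ has $\sigma(d)<0$, and all components of $y\coloneqq d/\sigma(d)$ exceed $1/(2n)$. Thus, $g_j(y)>0$ and $g_j(d)<0$ for $j\le2k$. It follows that $\{1,\dots,2k,2k+2\}$ is an MF set, and that no MF set contains both $2k+1$ and $2k+2$.

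Next, let $I\subseteq\{1,\dots,2k\}$, and let $d'\in U_{I\cup\{2k+1\}}$ be scaled so that $\sigma(d')=1$. Then $d'>0$ and
\begin{equation}\label{eq:app}
\sum_{A\not\supseteq I}d'_A\le\sum_{j\in I}\sum_{A\not\ni j}d'_A\le|I|\epsilon<1.
\end{equation}
So $I$ is contained in some $A\in\mathcal A$. Conversely, all positive vectors near the unit vector $e_A$ lie in $U_{A\cup\{2k+1\}}$. Therefore, the remaining maximal MF sets are the sets $A\cup\{2k+1\}$ with $A\in\mathcal A$.

Now choose one direction for each maximal MF set: a vector $d$ as above, and vectors $d^A$ scaled so that $\sigma(d^A)=1$. By \eqref{eq:app}, we have $\norm{d^A-e_A}_1\le2k\epsilon=1/(4n)$. Hence, the matrix $M$ with columns $d^A$ is invertible, and $\lambda\coloneqq M^{-1}y$ satisfies $\norm{\lambda-y}_1\le1/(4n-1)\le1/(2n)$. Thus, $\lambda\ge0$ and
\[
\sum_A\lambda_Ad^A+\frac{d}{|\sigma(d)|}=y-y=0.
\]
So every colorful polytope contains the origin, and cACQ holds.
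\end{example}

\end{document}
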